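# A Short Proof of the Plug-In Error Bound for Divergences Between Markov Chains Using Hellinger Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error made when an $f$-divergence between two $k$-state Markov chains is estimated from $N$ transitions of each. The main theorem of Chen and Khisti (2025), which supports their SurpMark detector of machine-generated text, bounds this error by three terms, the leading one of order $k^{3/2}/\sqrt N$ up to logarithms. Their proof imports an approximate Lipschitz lemma and three concentration theorems. We give a short proof that needs none of these: the divergence is Lipschitz in the square roots of its arguments, and the square root of every transition count has bounded mean squared error. Under the same hypotheses, the argument gives the stronger bound $O(k/\sqrt N)$, with an explicit constant.

## 1 Introduction

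SurpMark (Chen and Khisti, 2025) distinguishes human from machine text by sorting token surprisals into $k$ bins. It then compares the resulting transition matrices with a generalized Jensen–Shannon (GJS) divergence. The matrices are estimated from finite corpora, so choosing $k$ requires a bound on the statistical error

$$\mathcal E=\big|\mathcal D_f(\hat M_P,\hat M_Q)-\mathcal D_f(M_P,M_Q)\big|.$$

For chains with bounded mixing and stationary probabilities at least $c/k$, their Theorem 3.2 gives

$$\mathbb E\,\mathcal E\le C\left(\log N\sqrt{\frac{k^3\log(kN)}{N}}+\frac{k^3}{N}\log\Big(1+\frac Nk\Big)+\frac{k}{\sqrt N}\right).\tag{1}$$

Two difficulties shape their proof. The derivative of the divergence is unbounded near zero, so observed and unobserved transitions are treated separately. In addition, the rows are normalized and weighted by random visit counts, which call for further concentration bounds.

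In this paper, we remove both difficulties by taking square roots. In these coordinates the derivative is bounded. Normalizing a row amounts to rescaling a vector to unit length, which the triangle inequality controls. The remaining probabilistic work is to bound the second moment of a single count.

### 1.1 Main Contributions

- We prove (1) without tail inequalities, missing-mass estimates, or conditioning on visit counts.
- We show that the last term of (1) suffices by itself, even for the root mean squared error.
- We allow arbitrary initial distributions and drop the assumption on second derivatives of $f$.

### 1.2 Related Work

Earlier work concerns either estimating a divergence or estimating a chain. In the first group, Liu et al. (2021) and Pillutla et al. (2023) treat independent samples by combining an approximate Lipschitz property with missing-mass bounds. Chen and Khisti (2025) carry this method over to Markov chains. They use the row-wise total variation bound of Wolfer (2023), the missing-mass theorem of Skorski (2020), and the Chernoff–Hoeffding inequality of Chung et al. (2012). Theirs is the only earlier proof of (1) that we know.

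In the second group, Sart (2014) works with a Hellinger-type loss weighted by visit frequencies. Hao et al. (2018) find asymptotic minimax risks, including the Hellinger risk, when all transition probabilities are bounded below. Bensimon et al. (2026) bound the order-$1/2$ Rényi risk of a rounded empirical matrix without mixing assumptions. We use none of these results.

Our ingredients have classical origins. Square roots have long been used to stabilize the variance of counts (Bartlett, 1936; Anscombe, 1948), and Lemma A.3 is a Markov version of the standard Hellinger bound for an empirical distribution (see Mourtada, 2025, for a refined form). For the symmetric Jensen–Shannon divergence, Lemma A.1 is closely related to the metric property of its square root (Endres and Schindelin, 2003). Lemma A.2 uses the usual stopping argument for Poisson's equation (Glynn and Meyn, 1996). The link between mixing and hitting large sets was developed by Oliveira (2012) and Peres and Sousi (2015). Our contribution is to combine these ideas into a direct proof of (1).

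## 2 Square-Root Counts: Detailed Methodology

This section defines the estimator, which is the one analyzed by Chen and Khisti (2025, Appendix D.2.3), and describes the change of coordinates.

**Transition Counts.** Let $a_0,\dots,a_N$ be an irreducible, aperiodic Markov chain on $\mathcal A=\{1,\dots,k\}$, with kernel $M$, stationary distribution $\pi$, and any initial distribution. Set

$$N(i,j)=\sum_{t=0}^{N-1}\mathbf 1\{a_t=i,\ a_{t+1}=j\},\qquad \hat\pi(i)=\frac1N\sum_jN(i,j),\qquad \hat M(j|i)=\frac{N(i,j)}{N\hat\pi(i)}.$$

If $\hat\pi(i)=0$, the row $\hat M(\cdot|i)$ may be zero or any probability vector. We observe two such chains, marked by subscripts $P$ and $Q$, which need not be independent. The smallest entry of $\pi_P$ and $\pi_Q$ is denoted by $\pi_{\min}$.

**Row-Aggregated Divergence.** Let $f$ be convex and differentiable on $(0,\infty)$ with $f(1)=0$. Its conjugate generator $f^*(t)=tf(1/t)$ is also convex, and values at $0$ are understood as limits. Put $\psi(x,y)=yf(x/y)$ for $y>0$ and $\psi(x,0)=xf^*(0)$. For nonnegative vectors, let $D_f(p,q)=\sum_j\psi(p_j,q_j)$. The target is

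$$\mathcal D_f(M_P,M_Q)=\sum_i\pi_Q(i)\,D_f\big(M_P(\cdot|i),M_Q(\cdot|i)\big).$$

The estimator $\mathcal D_f(\hat M_P,\hat M_Q)$ is the same expression with $\hat\pi_Q,\hat M_P,\hat M_Q$.

**Passing to Square Roots.** Write $(\nu\otimes M)(i,j)=\nu(i)M(j|i)$. The true and empirical pair distributions are $Z=\pi\otimes M$ and $\hat Z=\hat\pi\otimes\hat M$, so that $\hat Z(i,j)=N(i,j)/N$. Since $\psi$ is homogeneous of degree one,

$$\mathcal D_f(M_P,M_Q)=D_f(\pi_Q\otimes M_P,\,Z_Q),\qquad \mathcal D_f(\hat M_P,\hat M_Q)=D_f(\hat\pi_Q\otimes\hat M_P,\,\hat Z_Q).\tag{2}$$

We compare these arguments in the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$, where square roots are taken entrywise.

## 3 Analysis

**Scope of the Model.** We work in the Markov model of Chen and Khisti. The two assumptions below are implied by their Assumptions D.2 and D.1, respectively. Logarithms are natural.

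### 3.1 Assumptions on the Divergence and the Chains

**Assumption 3.1.** There is a finite $L$ such that $|f(0)|,|f^*(0)|\le L$ and

$$|f'(t)|,\ |(f^*)'(t)|\le L\max\{1,\log(1/t)\}\qquad\text{for }0<t<1.$$

The GJS divergence with weight $w=\alpha/(1+\alpha)\in(0,1)$ has

$$f(t)=wt\log\frac{t}{wt+1-w}+(1-w)\log\frac1{wt+1-w},\qquad f'(t)=w\log\frac t{wt+1-w}.$$

Here $0\le f(0)\le1/e$ and $|f'(t)|\le\log(1/t)$ for $t<1$. Replacing $w$ by $1-w$ gives $f^*$. Thus $L=1$ works for every $\alpha$.

To measure mixing, let $d(t)=\max_x\|M^t(\cdot|x)-\pi\|_{\rm TV}$ and $\tau_B=\min\{t\ge0:a_t\in B\}$, and define

$$t_{\rm mix}=\min\{t\ge1:d(t)\le1/4\},\qquad t_{\rm hit}=\max_x\ \max_{B:\,\pi(B)\ge1/2}\mathbb E_x\tau_B .$$

The original proof treats both quantities as bounded. Either one is enough for us.

**Assumption 3.2.** There is a $T\ge1$ such that each chain satisfies $2t_{\rm mix}\le T$ or $t_{\rm hit}\le T$.

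### 3.2 Discretization–Estimation Tradeoff

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for all $k\ge2$ and $N\ge1$,*

$$\mathbb E\,\mathcal E\le\big(\mathbb E\,\mathcal E^2\big)^{1/2}\le48L\sqrt{\frac{Tk}{N\pi_{\min}}}.$$

*In particular, if $\pi_{\min}\ge c/k$ with $c>0$, then $\mathbb E\,\mathcal E\le Ck/\sqrt N$ with $C=48L\sqrt{T/c}$, and (1) holds.*

The proof is in Appendix A.3.

**Remark 3.4.** Chen and Khisti print their theorem with $c\ge0$ and without an expectation sign. Their proof takes $c>0$ and bounds the expectation, which is how we stated (1). The bound cannot hold on every sample path. For example, take $k=2$, $w=1/2$, and all initial and transition probabilities equal to $1/2$. The paths $1,1,1,\dots$ and $1,2,1,2,\dots$ then give $\mathcal E\ge\frac12\log2$ for every $N$.

A high-probability form does follow from Theorem 3.3 and Chebyshev's inequality. For $N\ge2$, the error $\mathcal E$ exceeds the right side of (1) with probability at most $1/(k\log^2N\,\log(kN))$.

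**Balancing Two Errors.** Suppose that the discretization error is $O(1/k)$, as in Proposition 3.1 of Chen and Khisti, and that $T$ and $c$ do not depend on $k$. The total expected error is then $O(1/k+k/\sqrt N)$. Taking $k=\Theta(N^{1/4})$ gives $O(N^{-1/4})$. By comparison, (1) leads to $k=\Theta(N^{1/5})$ and the rate $N^{-1/5}$, up to logarithms.

## 4 Conclusion

We proved the statistical error bound for SurpMark from one derivative estimate and one second-moment estimate. In square-root coordinates, unobserved transitions and random row normalizations need no separate analysis. The bound also improves by a factor of $\sqrt k$ and loses its logarithms.

**Limitations.** We do not claim that $k/\sqrt N$ is the optimal rate, and we do not reprove the discretization bound. The choice $k=\Theta(N^{1/4})$ minimizes an upper bound and need not maximize detection accuracy.

## A Theoretical Analysis

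### A.1 Auxiliary Results from Literature

We use two textbook facts, both only in Lemma A.2.

- **(F1)** A finite irreducible aperiodic chain has $t_{\rm mix}<\infty$ and $d(t)\le2^{-\lfloor t/t_{\rm mix}\rfloor}$ (Levin and Peres, 2017, Chapter 4).
- **(F2)** If $(W_n)$ is a martingale with bounded increments and $\tau$ is a stopping time with finite mean, then $\mathbb EW_\tau=\mathbb EW_0$ (optional stopping).

### A.2 Auxiliary Results

**Lemma A.1 (Hellinger Continuity).** *Under Assumption 3.1, any nonnegative vectors $p,p',q,q'$ of total mass at most one satisfy*

$$|D_f(p,q)-D_f(p',q')|\le4L\big(H(p,p')+H(q,q')\big).$$

*Proof.* For $t<1$ we have $\max\{1,\log(1/t)\}\le t^{-1/2}$. For $t\ge1$, convexity gives

$$-L\le f'(1/2)\le f'(t)\le\lim_{r\to\infty}f(r)/r=f^*(0)\le L.$$

Hence $|f'(t)|\le L(1+t^{-1/2})$ for all $t>0$, and so

$$|\partial_x\psi(x,y)|\le L\big(1+\sqrt{y/x}\big)\qquad(x>0).$$

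This includes $y=0$, where the derivative is $f^*(0)$. Since $\psi(\cdot,y)$ is continuous on $[0,\infty)$, integration gives, for all $x,x',y\ge0$,

$$|\psi(x,y)-\psi(x',y)|\le L\big(\sqrt x+\sqrt{x'}+2\sqrt y\big)\,\big|\sqrt x-\sqrt{x'}\big|.$$

Sum over coordinates and apply Cauchy–Schwarz. As $\|\sqrt p+\sqrt{p'}+2\sqrt q\|_2\le4$, we obtain $|D_f(p,q)-D_f(p',q)|\le4L\,H(p,p')$. The same bound holds in the second argument, because $D_f(p,q)=D_{f^*}(q,p)$ and Assumption 3.1 is symmetric in $f$ and $f^*$. ∎

**Lemma A.2 (Expected Visits).** *Under Assumption 3.2, each chain satisfies, for all states $x,i$ and all $n\ge0$,*

$$\Big|\sum_{t=0}^{n-1}\big(M^t(i|x)-\pi(i)\big)\Big|\le T.$$

*Proof.* By (F1), the left side is at most $\sum_{t\ge0} d(t)\le2t_{\rm mix}$. This settles the case $2t_{\rm mix}\le T$.

Suppose instead that $t_{\rm hit}\le T$. Let $\phi=\mathbf 1_{\{i\}}-\pi(i)$ and $g=\sum_{t\ge0}M^t\phi$, which converges by (F1). Then $g-Mg=\phi$, so $g(a_n)+\sum_{t<n}\phi(a_t)$ is a martingale. By (F2), for every nonempty $B$,

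$$g(x)=\mathbb E_x\Big[g(a_{\tau_B})+\sum_{t<\tau_B}\phi(a_t)\Big].$$

Let $m$ be a median of $g$ under $\pi$. The sets $\{g\ge m\}$ and $\{g\le m\}$ both have mass at least $1/2$. Taking them in turn as $B$ gives

$$m-\pi(i)T\le g(x)\le m+(1-\pi(i))T.$$

Thus $g$ takes its values in an interval of length $T$. The sum in the lemma equals $g(x)-M^ng(x)$, which proves the claim. ∎

**Lemma A.3 (Square-Root Counts).** *Under Assumption 3.2, each chain satisfies, for all states $i,j$,*

$$\mathbb E\Big(\sqrt{N(i,j)}-\sqrt{NZ(i,j)}\Big)^2\le9T.$$

*Proof.* Write $Y=N(i,j)$, $\mu=NZ(i,j)$, and $\xi_t=\mathbf 1\{a_t=i,a_{t+1}=j\}-Z(i,j)$. Then $Y-\mu=\sum_{t<N}\xi_t$. For $0\le u\le N$, the Markov property and Lemma A.2 give

$$\Big|\mathbb E\Big[\sum_{t=u}^{N-1}\xi_t\,\Big|\,a_0,\dots,a_u\Big]\Big|=M(j|i)\,\Big|\sum_{t=0}^{N-u-1}\big(M^t(i|a_u)-\pi(i)\big)\Big|\le T.\tag{3}$$

Taking $u=0$ shows that $\mathbb EY\le\mu+T$, and therefore $\sum_t\mathbb E|\xi_t|\le\mathbb EY+\mu\le2\mu+T$.

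Each $\xi_t$ is determined by $a_0,\dots,a_{t+1}$ and satisfies $|\xi_t|\le1$. Using (3) with $u=t+1$, we get

$$\mathbb E(Y-\mu)^2=\sum_t\mathbb E\Big[\xi_t\Big(\xi_t+2\sum_{r=t+1}^{N-1}\xi_r\Big)\Big]\le(1+2T)\sum_t\mathbb E|\xi_t|\le3T(2\mu+T).$$

If $\mu\ge T$, then $\mathbb E(\sqrt Y-\sqrt\mu)^2\le\mathbb E(Y-\mu)^2/\mu\le9T$. If $\mu<T$, then $\mathbb E(\sqrt Y-\sqrt\mu)^2\le\mathbb EY+\mu\le3T$. ∎

### A.3 Proof of Theorem 3.3

*Proof.* For either chain, let $\varepsilon(i)=H\big(\hat Z(i,\cdot),Z(i,\cdot)\big)$. Summing Lemma A.3 over $j$ and dividing by $N$ gives

$$\mathbb E\,\varepsilon(i)^2\le9Tk/N.\tag{4}$$

The vectors $\sqrt{\hat Z(i,\cdot)}$ and $\sqrt{Z(i,\cdot)}$ have lengths $\sqrt{\hat\pi(i)}$ and $\sqrt{\pi(i)}$, so

$$\big|\sqrt{\hat\pi(i)}-\sqrt{\pi(i)}\big|\le\varepsilon(i).\tag{5}$$

Next, pass from $\pi(i)\hat M(\cdot|i)$ to $Z(i,\cdot)$ through $\hat Z(i,\cdot)$. Every row of $\hat M$ has mass at most one, so the triangle inequality gives

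$$\sqrt{\pi(i)}\;H\big(\hat M(\cdot|i),M(\cdot|i)\big)\le\big|\sqrt{\pi(i)}-\sqrt{\hat\pi(i)}\big|+\varepsilon(i)\le2\varepsilon(i).\tag{6}$$

Both (5) and (6) hold on every sample path, whether or not $i$ is visited.

Define $U,V\ge0$ by

$$U^2=\sum_i\varepsilon_Q(i)^2,\qquad V^2=\sum_i\frac{\pi_Q(i)}{\pi_P(i)}\,\varepsilon_P(i)^2.$$

Then $H(\hat Z_Q,Z_Q)=U$. By (5) for $Q$ and (6) for $P$,

$$\begin{aligned}H(\hat\pi_Q\otimes\hat M_P,\ \pi_Q\otimes M_P)&\le H(\hat\pi_Q\otimes\hat M_P,\ \pi_Q\otimes\hat M_P)+H(\pi_Q\otimes\hat M_P,\ \pi_Q\otimes M_P)\\&\le U+2V.\end{aligned}$$

Applying Lemma A.1 to (2) now yields $\mathcal E\le8L(U+V)$.

Finally, both $k$ and $\sum_i\pi_Q(i)/\pi_P(i)$ are at most $1/\pi_{\min}$. By (4), each of $\mathbb EU^2$ and $\mathbb EV^2$ is therefore at most $9Tk/(N\pi_{\min})$. Minkowski's inequality gives

$$\big(\mathbb E\,\mathcal E^2\big)^{1/2}\le48L\sqrt{\frac{Tk}{N\pi_{\min}}}.$$

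When $\pi_{\min}\ge c/k$, the right side is at most $48L\sqrt{T/c}\cdot k/\sqrt N$. This is the last term of (1), and the other two terms are nonnegative. ∎
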